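# Pseudomoments and hidden oscillations of random transition-rate matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearly all eigenvalues of a large asymmetric random rate matrix are complex. Nevertheless, after centering and scaling, the averages of their fixed powers are known to approach the moments of a real distribution. We determine how far this imitation of a real spectrum extends for a single $N\times N$ matrix $A$. The rates are independent and have a fixed, nondegenerate distribution with all moments finite. With probability tending to one, some *symmetric* rate matrix has exactly the same traces $\mathrm{Tr}\,A^m$ up to the order $[\sqrt2/v+o(1)](\ln N)^{3/2}$, where $v\approx0.7518$. No matrix with a real spectrum does asymptotically better. We also consider the return probability, averaged over the initial state. Its time derivatives alternate in sign at all times up to an order proportional to $N\ln N$, and we obtain the exact constant at which this fails.

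## I. INTRODUCTION

A Markov process with $N$ states obeys the master equation $\dot{\mathbf P}=A\mathbf P$. For $i\ne j$, the component $A_{ij}\ge0$ of the rate matrix is the rate of transitions from $j$ to $i$. The diagonal components are fixed by

$$\sum_iA_{ij}=0\quad\text{for all }j.\tag{1}$$

One eigenvalue is $\lambda_0=0$. The others, $\lambda_1,\dots,\lambda_{N-1}$, describe relaxation modes, which oscillate if the eigenvalue is not real. Detailed balance makes $A$ similar to a symmetric matrix, so that complex eigenvalues are a signature of irreversibility.

Timm [1] studied rate matrices with independent random rates and made two observations that point in opposite directions. The fraction of real eigenvalues tends to zero for large $N$. Yet the averaged powers of the shifted eigenvalues, which he called pseudomoments, approach the moments of a *real* Gaussian distribution. Our aim is to find the order at which moments cease to hide the complex eigenvalues, and to answer the same question for the relaxation in time.

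### A. Traces and real spectra

The probability of finding the system in its initial state at time $t$, averaged uniformly over that state, is $N^{-1}\mathrm{Tr}\,e^{tA}$. Its time dependence is contained in

$$\chi(t)\equiv\mathrm{Tr}\,e^{tA}-1=\sum_{n=1}^{N-1}e^{\lambda_nt}.\tag{2}$$

The derivatives of $\chi$ at $t=0$ are the traces $\mathrm{Tr}\,A^l$. We use three numbers, each possibly infinite, to measure how well $A$ imitates a real spectrum:

- $m_{\rm sym}$ is the largest $m$ such that some symmetric $N\times N$ rate matrix $B$ satisfies $\mathrm{Tr}\,B^l=\mathrm{Tr}\,A^l$ for $l=1,\dots,m$.
- $m_{\rm real}\ge m_{\rm sym}$ is defined in the same way, but $B$ may be any matrix with real eigenvalues, of any dimension.
- $k_{\rm osc}$ is the smallest $k\ge0$ such that $(-1)^k\chi^{(k)}(t)<0$ for some $t\ge0$.

For a real spectrum, $\chi$ is completely monotonic and $k_{\rm osc}=\infty$. Testing for real roots by means of power sums goes back to Hermite. Traces of powers have recently been proposed as witnesses of non-hermiticity [2].

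### B. Random rate matrices

Throughout, the rates $A_{ij}$, $i\neq j$, are independent and have a common distribution $p$ on $[0,\infty)$ that does not depend on $N$. We assume that all its moments are finite and that its variance $\sigma^2$ is positive. The mean is $\langle R\rangle$. This includes the exponential general rate-matrix ensemble (EGRE) of Ref. [1], for which $\sigma=\langle R\rangle$, as well as two-valued rates. We define scaled eigenvalues $z_n$, $n=1,\dots,N-1$, by

$$\lambda_n=-N\langle R\rangle+\sigma\sqrt N\,z_n=-N\langle R\rangle(1-\kappa z_n),\qquad\kappa\equiv\frac{\sigma}{\langle R\rangle\sqrt N}.\tag{3}$$

The result of Appendix C of Ref. [1] is that, for fixed even $m$,

$$\Big\langle\frac1{N-1}\sum_nz_n^m\Big\rangle\to(m-1)!!.\tag{4}$$

Bordenave, Caputo, and Chafaï (Ref. [3], Theorems 1.2–1.4) proved that the empirical distribution of the $z_n$ converges weakly, in probability, to an absolutely continuous law. Its support is $\{z:Q(z)\ge1\}$, where

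$$Q(z)\equiv\int\frac{dt}{\sqrt{2\pi}}\,\frac{e^{-t^2/2}}{|z-t|^2}.\tag{5}$$

This spindle-shaped region and its relatives are studied further in Refs. [4–6]. We always write $z=x+iy$. As a function of $x$, $Q$ is a convolution of two even unimodal functions, so that $Q(x+iy)\le Q(iy)$. Moreover, $Q(iy)$ strictly decreases with $|y|$. The top of the spindle is thus the point $iv$ with $Q(iv)=1$, that is,

$$v=e^{v^2/2}\int_v^\infty dt\,e^{-t^2/2},\qquad v\approx0.7518.\tag{6}$$

To our knowledge, the agreement with a real distribution has been established only at fixed order and only to leading order in $N$. We prove that, in probability as $N\to\infty$,

$$\boxed{\ \frac{m_{\rm sym}}{(\ln N)^{3/2}}\to\frac{\sqrt2}{v},\qquad\frac{m_{\rm real}}{(\ln N)^{3/2}}\to\frac{\sqrt2}{v}\ }\tag{7}$$

and

$$\boxed{\ \frac{k_{\rm osc}}{N\ln N}\to\frac{2}{v^2}\,\frac{\langle R\rangle^2}{\sigma^2}.\ }\tag{8}$$

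Numerically, $\sqrt2/v\approx1.881$ and $2/v^2\approx3.539$.

Section II states two estimates for sums over eigenvalues. From these we derive Eq. (7) in Sec. III and Eq. (8) in Sec. IV. Section V contains our conclusions. The two estimates are proved in the appendices.

## II. SUMS OVER EIGENVALUES

We write "w.h.p." for "with probability tending to one as $N\to\infty$." Positive constants $c$, $C$ may depend on $p$ and on fixed parameters, but not on $N$. Terms $o(1)$ have deterministic bounds, and $N$ is always large.

Fix $0<a\le1/100$ and $0<\delta\le1/10$, and let

$$L\equiv\sqrt{2\ln N},\qquad b_i\equiv\sqrt{1-ia}\,L\quad(i=1,2,3),\qquad h\equiv(\ln N)^{-4}.$$

We denote by $\gamma_b$ the positively oriented boundary of the region

$$\{|x|\le\sqrt L,\ |y|\le v+\delta\}\ \cup\ \{|x|\le b,\ |y|\le\delta\}.\tag{9}$$

We call the first rectangle the *center* and the second the *wings*. In the center, $e^{x^2/2}=N^{o(1)}$. In the wings of $\gamma_{b_2}$, $e^{x^2/2}\le N^{1-2a}$.

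### A. Comparison with a real spectrum

**Statement 1.** *W.h.p., all $z_n$ lie inside $\gamma_{L+1}$, and there are real numbers $x_1,\dots,x_{N-1}\in[-L-1,L+1]$ with the following two properties. For every entire function $f$,*

$$\Big|\sum_nf(z_n)-\sum_nf(x_n)\Big|\le(\ln N)^3\max_{\gamma_{b_2}}|f|.\tag{10}$$

*For every $b\le b_1$ and every interval $I\subset[-b,b]$ of length $2h$,*

$$\#\{n:x_n\in I\}\ge Ne^{-b^2/2}(\ln N)^{-6}.\tag{11}$$

The proof is given in Apps. A and B. The important point is that the sums in Eq. (10) have $N-1$ terms, whereas the prefactor on the right is only logarithmic.

Since $\delta$ is arbitrary and $iv$ belongs to the limiting support, Statement 1 also gives the largest oscillation frequency,

$$\frac{\max_n|\mathrm{Im}\,\lambda_n|}{\sigma\sqrt N}\to v\quad\text{in probability}.\tag{12}$$

For comparison, Theorem 1.5 of Ref. [3] bounds this ratio by $2+o(1)$, almost surely and assuming only four moments.

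### B. Fluctuations

The second estimate shows that large values of a function near $iv$ do not cancel in the sum over eigenvalues.

**Statement 2.** *Let $\beta$ be fixed and let $f=f_N$ be deterministic functions that are analytic for $|z|<L+3$ and real on the real axis. Suppose that for every $\eta>0$ there is a $\delta\in(0,1/10]$ such that, for large $N$,*

$$|f'|\le N^{\beta+\eta}\ \text{ on }\gamma_{L+1},\qquad|f'|\ge N^{\beta-\eta}\ \text{ for }|z-iv|\le\delta.\tag{13}$$

*Then, for every $\epsilon>0$, w.h.p.*

$$\Big|\sum_nf(z_n)\Big|\ge N^{\beta-\epsilon}.\tag{14}$$

The proof is given in App. C.

The two statements suggest that complex eigenvalues become visible once a test function grows by a factor of $N$ between the real axis and the height $v$. A polynomial of degree $m$ that is bounded on $[-L,L]$ can grow by about $e^{mv/L}$. This leads to $m=L\ln N/v$, which is the value in Eq. (7). We now turn this estimate into a proof.

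## III. PSEUDOMOMENTS

In this section and the next, $0<\epsilon<1$ is fixed and we work on the event described in Statement 1.

### A. Construction of a symmetric rate matrix

Let $m=\lfloor(1-\epsilon)L\ln N/v\rfloor$. We show that $m_{\rm sym}\ge m$ by moving the points $x_n$ slightly, until their first $m$ power sums equal those of the $z_n$.

We first need an inequality for polynomials. Let $w_n$ be any real numbers with $|w_n-x_n|\le h$. Let $g$ be a real polynomial of degree less than $m$, and put $\Sigma\equiv\sum_n|g(w_n)|$.

For $1\le b\le b_1$, Markov's inequality for polynomials states that $\max|g'|\le(m^2/b)\max|g|$, with both maxima taken over $[-b,b]$. Thus $|g|$ is at least half its maximum on a subinterval of length $b/2m^2\ge4h$. By Eq. (11), this subinterval contains at least $N^{1-o(1)}e^{-b^2/2}$ of the $w_n$. Taking $b=\max(1,|x|)$, we find

$$|g(x)|\le N^{-1+o(1)}e^{x^2/2}\,\Sigma\qquad\text{for real }|x|\le b_1.\tag{15}$$

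To continue this bound into the complex plane, write $z=b_1(\zeta+1/\zeta)/2$ with $\zeta=e^{i\vartheta-s}$ and $s\ge0$. The function

$$\ln|\zeta^mg(z)|-\tfrac14b_1^2\,(1+\mathrm{Re}\,\zeta^2)$$

is subharmonic for $|\zeta|<1$. On the unit circle it equals $\ln|g(x)|-x^2/2$, which is bounded by Eq. (15). We have $x=b_1\cos\vartheta\cosh s$ and $|y|=b_1|\sin\vartheta|\sinh s$. For $|x|<b_1$ it follows that

$$s\le\frac{|y|}{\sqrt{b_1^2-x^2}},\qquad\tfrac14b_1^2\,(1+\mathrm{Re}\,\zeta^2)\le\tfrac12x^2+\tfrac12b_1^2s.$$

The maximum principle and $b_1^2/2\le\ln N$ now give

$$|g(z)|\le N^{-1+o(1)}\exp\bigg[\frac{x^2}2+\frac{(m+\ln N)|y|}{\sqrt{b_1^2-x^2}}\bigg]\,\Sigma.\tag{16}$$

On $\gamma_{b_2}$, the square bracket divided by $\ln N$ is, up to $o(1)$, at most

$$\frac{(1-\epsilon)(1+\delta/v)}{\sqrt{1-a}}\ \text{ in the center},\qquad1-2a+\frac{\delta}{v\sqrt a}\ \text{ in the wings}.$$

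We choose first $a$ and then $\delta$ so small that both numbers are less than one. Then, uniformly in $g$ and in the $w_n$,

$$\max_{\gamma_{b_2}}|g|\le N^{-c}\sum_n|g(w_n)|.\tag{17}$$

To obtain exact equalities, we adapt the topological argument used by Bondarenko, Radchenko, and Viazovska for spherical designs [7]. Let $\mathcal P$ be the space of real polynomials of degree at most $m$ without constant term, equipped with any scalar product. For $f\in\mathcal P$, let $w_n(f,t)$ solve

$$\dot w_n=\tanh f'(w_n),\qquad w_n(f,0)=x_n,\qquad0\le t\le h.\tag{18}$$

These points stay within $h$ of the $x_n$ and depend continuously on $f$. We define a continuous map $\Psi:\mathcal P\to\mathcal P$ by

$$(\Psi(f),g)=\sum_n\big[g(w_n(f,h))-g(z_n)\big]\quad\text{for all }g\in\mathcal P.$$

The right-hand side is real because the nonreal $z_n$ occur in conjugate pairs.

Constants drop out of the left-hand side of Eq. (10), and the length of $\gamma_{b_2}$ is less than $\ln N$. That left-hand side is therefore also bounded by $(\ln N)^4\max_{\gamma_{b_2}}|f'|$. Using $u\tanh u\ge|u|-1$ and Eq. (17), we obtain

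$$\begin{aligned}(\Psi(f),f)&=\int_0^hdt\sum_nf'(w_n)\tanh f'(w_n)+\sum_n[f(x_n)-f(z_n)]\\&\ge\big[hN^c-(\ln N)^4\big]\max_{\gamma_{b_2}}|f'|-hN.\end{aligned}\tag{19}$$

The maximum is a norm on $\mathcal P$, so that $(\Psi(f),f)>0$ on a sufficiently large sphere. By Brouwer's theorem, $\Psi$ has a zero $f_0$. The real numbers $w_n=w_n(f_0,h)$ then satisfy $\sum_nw_n^l=\sum_nz_n^l$ for $l=0,\dots,m$.

The numbers $\lambda'_n=-N\langle R\rangle(1-\kappa w_n)$ are negative and have the same first $m$ power sums as the $\lambda_n$. It remains to realize them as a spectrum, which is classical, cf. Ref. [8]. Order them as $0=\lambda'_0>\lambda'_1\ge\dots\ge\lambda'_{N-1}$. Let $\Pi_k$ be the orthogonal projection onto the vectors with zero sum that are supported on the first $k$ states, and put

$$B=\sum_{n=1}^{N-1}(\lambda'_n-\lambda'_{n-1})\,\Pi_{N+1-n}.\tag{20}$$

The off-diagonal components of $\Pi_k$ are $-1/k$ or zero, and its column sums vanish. Hence $B$ is a symmetric rate matrix. Since the projections are nested, its eigenvalues are the $\lambda'_n$. This proves $m_{\rm sym}\ge m$.

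### B. Breakdown at high order

We next find a polynomial that is non-negative on the real axis but has a negative sum over the eigenvalues. Put $b=(1+\epsilon)L$, and let $l$ be the smallest even integer above $(1+\epsilon)\,b\ln N/v$. Consider

$$f(z)=(1-\kappa z)^2\,T_l(z/b),\tag{21}$$

where $T_l(u)=\cos(l\arccos u)$ is the Chebyshev polynomial. On and inside $\gamma_{L+1}$,

$$|\mathrm{Im}\arccos(z/b)|=[1+o(1)]\,\frac{|y|}{\sqrt{b^2-x^2}}.$$

Hence $|T_l(z/b)|$ and $|f'|$ are at most $N^{(1+\epsilon)|y|/v+o(1)}$ in the center and at most $N^{C\delta}$ in the wings, with $C$ independent of $\delta$. Near $iv$, the term containing $T_l'$ dominates $f'$, and $|f'|=N^{(1+\epsilon)y/v+o(1)}$. Statement 2 thus applies with $\beta=1+\epsilon$ and gives $|\sum_nf(z_n)|\ge N^{1+\epsilon/2}$ w.h.p.

Since the sign of this sum is unknown, we use two polynomials. With $r=\lceil(\ln N)^{5/4}\rceil$, let

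$$f_\pm(z)=(1-\kappa z)^2\Big\{1+(z/b)^{2r}\big[1+T_l(z/b)\big]\pm T_l(z/b)\Big\}.\tag{22}$$

Both are non-negative on the real axis, because $|T_l(z/b)|\le1$ on $[-b,b]$ and $T_l(z/b)>1$ outside this interval. At the eigenvalues, the middle term is bounded by $e^{-cr}N^C=o(1)$. Therefore

$$\sum_nf_\pm(z_n)=[1+o(1)]N\pm\sum_nf(z_n),$$

and one of these two sums is negative.

By Eq. (3), $f_\pm$ is a polynomial in $\lambda$ without constant term. Its sum over the eigenvalues is thus a linear combination of the traces $\mathrm{Tr}\,A^j$ with $1\le j\le l+2r+2$. For any matrix with real eigenvalues, the same combination is non-negative. Consequently, w.h.p.,

$$m_{\rm real}<l+2r+2=[(1+\epsilon)^2+o(1)]\,L\ln N/v.$$

Since $\epsilon$ is arbitrary, Eq. (7) follows.

## IV. RETURN PROBABILITY

We now prove Eq. (8), which states that $k_{\rm osc}$ is asymptotic to $k_*\equiv2\ln N/(\kappa v)^2$.

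### A. Monotonic decay

Let $k\le(1-\epsilon)k_*$ and $t\ge0$. Up to a positive factor, $(-1)^k\chi^{(k)}(t)$ equals $\sum_nf(z_n)$ with

$$f(z)=(1-\kappa z)^k\,e^{\sigma\sqrt N\,tz}.\tag{23}$$

On $[-L-1,L+1]$, $f$ is positive and $(\ln f)''=-k\kappa^2/(1-\kappa x)^2\ge-C\ln N$. This bound does not involve $t$.

For $|x|\le b_2$, we thus have $f\ge f(x)/2$ on at least one of the intervals $[x-2h,x]$ and $[x,x+2h]$. Equation (11) then yields $f(x)\le N^{-1+o(1)}e^{x^2/2}\sum_nf(x_n)$. Moreover,

$$|f(z)|=f(x)\Big[1+\frac{\kappa^2y^2}{(1-\kappa x)^2}\Big]^{k/2}.$$

On $\gamma_{b_2}$, these relations give

$$|f(z)|\le N^{-1+(1-\epsilon)y^2/v^2+o(1)}\,e^{x^2/2}\sum_nf(x_n).\tag{24}$$

We choose $\delta$ so small that $(1-\epsilon)(1+\delta/v)^2<1$ and $\delta^2/v^2<2a$. The prefactor of the sum is then at most $N^{-c}$, both in the center and in the wings. By Eq. (10), with a smaller $c$,

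$$\sum_nf(z_n)=[1+O(N^{-c})]\sum_nf(x_n)>0.\tag{25}$$

This holds simultaneously for all $t\ge0$ and all $k\le(1-\epsilon)k_*$. Hence $k_{\rm osc}>(1-\epsilon)k_*$ w.h.p.

### B. Onset of oscillations

Now let $k=\lceil(1+\epsilon)k_*\rceil$, and suppose that $(-1)^k\chi^{(k)}(t)\ge0$ for all $t\ge0$. By Statement 1, all $\lambda_n$ with $n\ge1$ have negative real parts. For real $u$, therefore,

$$\int_0^\infty dt\,t^{k-1+iu}(-1)^k\chi^{(k)}(t)=\Gamma(k+iu)\sum_n(-\lambda_n)^{-iu}.\tag{26}$$

By our supposition, the modulus of the integral is at most its value at $u=0$, which is $(N-1)\Gamma(k)$. We also have

$$\frac{\Gamma(k)^2}{|\Gamma(k+iu)|^2}=\prod_{j\ge0}\Big[1+\frac{u^2}{(k+j)^2}\Big]\le e^{u^2/(k-1)}.$$

We insert $u=\pm k\kappa v$, for which $u^2/2k=[1+\epsilon+o(1)]\ln N$. This gives

$$\Big|\sum_nf(z_n)\Big|\le N^{2+\epsilon+o(1)}\quad\text{for}\quad f(z)=\cos\big[k\kappa v\ln(1-\kappa z)\big].\tag{27}$$

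On and inside $\gamma_{L+1}$, the imaginary part of the argument of the cosine has the modulus $[2+2\epsilon+o(1)](|y|/v)\ln N$. Thus $f$ satisfies Eq. (13) with $\beta=2+2\epsilon$. By Statement 2, the probability of Eq. (27) tends to zero. Hence $k_{\rm osc}\le k$ w.h.p., which completes the proof of Eq. (8).

## V. CONCLUSIONS

For independent, identically distributed rates with all moments finite, the real-looking pseudomoments of Ref. [1] reflect an exact property of individual matrices. A typical asymmetric rate matrix shares about $1.88\,(\ln N)^{3/2}$ traces with a symmetric one. This number cannot be increased asymptotically by allowing arbitrary matrices with real spectra. In the time domain, the oscillating modes cancel so precisely that, for the EGRE, about $3.54\,N\ln N$ derivatives of the mean return probability have the signs required by detailed balance at all times.

The growth of $m_{\rm real}$ is due to the constraint (1), which spreads the diagonal of $A$ along the real axis. For a real matrix with independent, identically distributed, centered components of finite variance, the scaled traces of its powers converge to independent Gaussian variables [9]. The $l$-th has variance $l$ and mean zero or one. An even trace then becomes negative at an order that is bounded in probability.

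Our results concern traces only. Irreversibility remains visible in individual components of $A$. We have not treated ensemble averages of pseudomoments of growing order, which are sensitive to rare matrices, and the proofs give no useful error estimates for moderate $N$.

## APPENDIX A: CHARACTERISTIC POLYNOMIAL

We use the expansion of a characteristic polynomial into orthogonal minors, following Basak and Zeitouni [10] and Bordenave, Chafaï, and García-Zelada [9]. Outliers for bounded deterministic deformations are treated in Ref. [11]. Here the diagonal is unbounded and depends on the other components. We deal with this dependence by conditioning.

### 1. Conditioning

Complete the rates to a full matrix $R$ by adding independent diagonal components with distribution $p$. With $r_j=\sum_iR_{ij}$ we have $A=R-\mathrm{diag}(r_j)$. Let $\Pi=\Pi_N$ project onto the space $H$ of vectors with zero sum. Since $A=\Pi A$, the $z_n$ are the eigenvalues on $H$ of

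$$M=\Pi D+Y,\qquad D=\mathrm{diag}(d_j),\quad d_j=\frac{N\langle R\rangle-r_j}{\sigma\sqrt N},\qquad Y=\frac{\Pi R}{\sigma\sqrt N}.\tag{A1}$$

We condition on the unordered list of entries in each column of $R$ and denote the conditional average by $\mathbb E$. This fixes $D$. The columns $Y_j$ remain independent, and each is a uniformly permuted vector with zero sum. Hence

$$\mathbb E\,Y_j=0,\qquad\mathbb E\,Y_jY_j^T=\frac{s_j^2}N\,\Pi,\qquad s_j^2\equiv\frac{N\|Y_j\|^2}{N-1}.\tag{A2}$$

W.h.p., the lists have the following properties.

(a) $\max|Y_{ij}|\le N^{-1/2+o(1)}$ and $\max|s_j^2-1|\le N^{-1/4}$.

(b) $\max|d_j|\le L$ and $\sum_jd_j^2\le2N$. The empirical distribution function of the $d_j$ is uniformly within $o(1)$ of the standard Gaussian one, $\Phi$.

(c) For $b\le b_1$, each interval of length $h$ in $[-b,b]$ contains at least $Ne^{-b^2/2}(\ln N)^{-5}$ of the $d_j$.

(d) At most $N^{3a}$ of the $d_j$ have $|d_j|\ge b_3$. These are at least $N^{-7a}$ away from each other and from the points $\pm b_2$ and $\pm(b_2-1)$.

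Property (a) follows from Markov's inequality with high moments. For the others, we use the Cramér–Feller theorem [12]. It states that a standardized sum of independent centered terms, each bounded by $\omega$, has the tail $[1-\Phi(x)][1+O(\omega(1+x^3))]$ for $x\ge0$, as long as $\omega(1+x^3)$ is small. Truncating the rates at $N^{1/10}$ changes probabilities, mean, and variance by less than any power of $1/N$. Thus

$$\Pr(\pm d_j>x)=1-\Phi(x)+O(N^{-1/4}e^{-x^2/2}),\qquad0\le x\le2L.\tag{A3}$$

The $d_j$ are independent, so that (b) follows from a union bound and the law of large numbers. Property (c) follows from the Chernoff bound for the cells of a grid with spacing $h/2$, whose expected occupations are at least $chN^a$.

For (d), the expected number of $j$ with $|d_j|\ge b_3$ is $O(N^{3a}/L)$. The probability for $d_j$ to lie within $N^{-7a}$ of a given point with modulus in $[b_3,L]$ is $O(N^{-1-4a})$. The expected number of violations of the separation within $[-L,L]$ is therefore $O(N^{-a})$.

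From now on we fix lists satisfying (a)–(d). All conditional estimates are uniform in this choice.

### 2. The real reference spectrum

The operator $\Pi D$ is symmetric on $H$. Its eigenvalues $\xi_1,\dots,\xi_{N-1}$ are the zeros of the derivative of $\prod_j(z-d_j)$. They interlace the $d_j$ and satisfy $\sum_n\xi_n^2\le\sum_jd_j^2\le2N$.

We call $\xi_n$ *outer* if $|\xi_n|\ge b_3$. A positive outer $\xi_n$ obeys $\sum_j(\xi_n-d_j)^{-1}=0$. The positive terms add up to at least $N/3L$, and there are at most $N^{3a}$ negative terms. Thus $\xi_n$ is within $3LN^{3a-1}$ of the next larger $d_j$. Negative outer points are analogous. By interlacing and (d), there are at most $N^{3a}$ outer points. They are at least $N^{-7a}/2$ away from each other and from $\pm b_2$ and $\pm(b_2-1)$.

### 3. Expansion into minors

Let $G(z)=(z-\Pi D|_H)^{-1}\Pi$. Then

$$F(z)\equiv\prod_n\frac{z-z_n}{z-\xi_n}=\det(1-GY)=\sum_SF_S,\qquad F_S\equiv(-1)^{|S|}\det(GY)_{SS},\tag{A4}$$

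where $S$ runs over the subsets of $\{1,\dots,N\}$. Each $F_S$ is linear in every column $Y_j$ with $j\in S$ and does not depend on the others. Different $F_S$ are therefore orthogonal.

Expanding the determinant, and using Eq. (A2) and Hadamard's inequality, we get

$$\mathbb E|F_S|^2=|S|!\,\det(GG^\dagger)_{SS}\prod_{j\in S}\frac{s_j^2}N\le|S|!\prod_{j\in S}q_j,\qquad q_j\equiv\frac{s_j^2}N(GG^\dagger)_{jj}.\tag{A5}$$

Put $F_{(k)}=\sum_{|S|=k}F_S$ and

$$q(z)\equiv\sum_jq_j=\frac{1+o(1)}N\sum_n|z-\xi_n|^{-2}.$$

It follows that

$$\mathbb E|F_{(k)}|^2\le q^k,\qquad\mathbb E|F-1|^2\le\frac q{1-q}\quad\text{if }q<1.\tag{A6}$$

By (b), $q\to Q$ uniformly on compact sets off the real axis. Furthermore,

$$q(z)\le C/|z|^2\tag{A7}$$

holds if $|y|\ge\delta/4$. It also holds if $|x|\ge b_3+1$ and $z$ is at least $N^{-1/3}$ away from all $\xi_n$.

To see this, note that the points with $|\xi_n|\le|z|/2$ contribute $O(|z|^{-2})$. There are at most $8N/|z|^2$ other points, so that those at a distance of at least $\delta/4$ from $z$ also contribute $O(|z|^{-2})$. Closer points occur only in the second case and only for $|z|\le L+1$. They are outer and contribute at most $2N^{3a-1/3}$.

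## APPENDIX B: COMPARISON WITH A REAL SPECTRUM

Here we prove Statement 1. Let $U$ be the set of points on or outside $\gamma_{b_2}$ that are at least $N^{-8a}$ away from all $\xi_n$. We show that w.h.p.

$$|F|\ge1/\ln N\quad\text{and}\quad|F'|\le\ln N\qquad\text{on }U.\tag{B1}$$

We fix a large number $K$ and consider separately the parts of $U$ outside and inside the square $|x|,|y|\le K+1$.

### 1. Outside the square

Let $\gamma'$ be the positively oriented boundary of $\{|x|,|y|\le K\}\cup\{|x|\le b_2-1,\ |y|\le\delta/2\}$. The rational function $F-1$ vanishes at infinity. For $z$ outside $\gamma'$, therefore,

$$F(z)-1=\frac1{2\pi i}\oint_{\gamma'}dw\,\frac{F(w)-1}{z-w}+\sum_{|\xi_n|>b_2-1}\frac{c_n}{z-\xi_n},\tag{B2}$$

where $c_n$ is the residue of $F$ at $\xi_n$.

Equations (A6) and (A7) give $\mathbb E\oint_{\gamma'}|F-1|^2|dw|\le C/K$, with $C$ independent of $K$. Suppose that $z$ is at least $\delta/2$ away from $\gamma'$. Since the contour consists of twelve segments, the integrals of $|z-w|^{-2}$ and $|z-w|^{-4}$ along it are bounded in terms of $\delta$ alone. By the Cauchy–Schwarz and Markov inequalities, the first term in Eq. (B2) and its derivative have modulus at most $1/4$ for all such $z$, with probability at least $1-C/K$.

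Computing $c_n$ on a circle of radius $N^{-1/3}$, we find $\mathbb E|c_n|\le N^{-1/3}$ from Eqs. (A6) and (A7). Hence $\sum|c_n|\le N^{4a-1/3}$ w.h.p. On $U$, the second term and its derivative are then bounded by $N^{20a-1/3}=o(1)$. We conclude that

$$|F-1|\le\tfrac12\quad\text{and}\quad|F'|\le\tfrac12\qquad\text{on }U\text{ outside the square},\tag{B3}$$

with probability at least $1-C/K-o(1)$.

### 2. Inside the square

By conjugation symmetry, it suffices to consider the rectangle $\mathcal K=\{|x|\le K+1,\ v+\delta\le y\le K+1\}$. Let $X=GY$ and $t_k=\mathrm{Tr}\,X^k$. We first show that, for fixed $k$ and uniformly within the distance $\delta/2$ of $\mathcal K$,

$$\mathbb E|t_k|^2\le(k+1)\,Q(z)^k+o(1).\tag{B4}$$

With $g_i=1/(z-d_i)$, one has $G_{ij}=g_i\delta_{ij}-g_ig_j/\sum_lg_l$. Since $|\sum_lg_l|\ge y\sum_l|g_l|^2\ge cN$, this is $g_i\delta_{ij}+O(1/N)$. The columns of $X$ are independent and centered, and $|X_{ij}|\le N^{-1/2+o(1)}$. By Eq. (A2), both $\mathbb E\,X_{ij}X_{i'j}$ and $\mathbb E\,X_{ij}X_{i'j}^*$ have the modulus

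$$\frac{s_j^2}N\,|g_i|^2\,\delta_{ii'}+O(N^{-2}).\tag{B5}$$

We expand $|t_k|^2$ as a sum over two cyclic strings of $k$ indices each. A term averages to zero if some index occurs only once. The terms with fewer than $k$ distinct indices add up to at most $N^{-1+o(1)}$.

In the remaining terms, every index occurs exactly twice. This defines a pairing of the $2k$ positions, and the average is a product of $k$ covariances of the form (B5). A pairing contributes $O(1/N)$ unless the predecessors of any two paired positions are also paired.

At most $k+1$ pairings have this property. Indeed, if a given position is paired with one of the $k$ positions of the other cycle, the whole pairing is determined. Otherwise, both cycles must be paired antipodally. Each of these pairings contributes at most $(N^{-1}\sum_i|g_i|^2)^k+o(1)$, which proves Eq. (B4).

Choose $\rho<1$ with $\rho^4>Q(iv+i\delta/2)$. The mean-value inequality for analytic functions, together with Eqs. (A6) and (B4), gives

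$$\mathbb E\Big[\sum_{k\ge0}\rho^{-k}\max_{\mathcal K}|F_{(k)}|+\sum_{k=1}^{k_0}\rho^{-k}\max_{\mathcal K}|t_k|\Big]\le C_K$$

for every fixed $k_0$ and large $N$. The constant $C_K$ does not depend on $k_0$. With probability at least $1-C_K/\Lambda$, the square bracket is at most $\Lambda$.

In that case, for $z\in\mathcal K$, the two functions

$$\det(1-uX)=\sum_ku^kF_{(k)}\qquad\text{and}\qquad\exp\Big(-\sum_{k=1}^{k_0}\frac{u^kt_k}k\Big)$$

are bounded by $e^\Lambda$ for $|u|\le1/\rho$. Their Taylor series agree up to the order $k_0$. By the Schwarz lemma, they differ by at most $2e^\Lambda\rho^{k_0}$ at $u=1$, where the second one has modulus at least $e^{-\Lambda}$.

Choosing $k_0$ large in terms of $\Lambda$, we obtain $|F|\ge e^{-\Lambda}/2$ on $\mathcal K$. As $\Lambda$ is arbitrary, $|F|\ge1/\ln N$ on $\mathcal K$ w.h.p. The bound on $F'$ follows from Eq. (A6) and Cauchy's estimate. Since $K$ is also arbitrary, Eq. (B1) is proved.

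### 3. The points $x_n$

By Eq. (B1), no $z_n$ lies in $U$. The rest of the exterior of $\gamma_{b_2}$ consists of disjoint disks of radius $N^{-8a}$ around the $\xi_n$ with $|\xi_n|>b_2$. By Eq. (B3), with $K$ arbitrary, $|F-1|\le1/2$ holds on their boundaries w.h.p.

By the argument principle, each disk contains exactly one eigenvalue. It is real, since the disk would otherwise contain its conjugate as well. In particular, all $z_n$ lie inside $\gamma_{L+1}$.

For $|\xi_n|>b_2$, let $x_n$ be this real eigenvalue, and otherwise let $x_n=\xi_n$. Then

$$\sum_nf(z_n)-\sum_nf(x_n)=\frac1{2\pi i}\oint_{\gamma_{b_2}}dz\,f\,\frac{F'}F,$$

and Eq. (B1) implies Eq. (10). Equation (11) follows from (c), interlacing, and $|x_n-\xi_n|\le N^{-8a}$.

## APPENDIX C: LOWER BOUND FOR THE FLUCTUATIONS

Here we prove Statement 2. Dividing $f$ by $N^\beta$, we may assume $\beta=0$. We may also assume $\epsilon<1/2$. Put $\theta=N^{-\epsilon}$ and $\eta=\epsilon/20$, take the corresponding $\delta$ from Eq. (13), and write $\gamma=\gamma_{L+1}$.

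Let $Y'$ be a conditionally independent copy of $Y$, and let $J$ be an independent, uniformly chosen set of $\lceil\theta N\rceil$ indices. We replace $Y_j$ by $Y'_j$ for $j\in J$ and mark the resulting quantities with a hat. Since $\hat M$ has the same distribution as $M$, it suffices to show that $|\sum_nf(\hat z_n)|\ge\theta$ w.h.p.

### 1. Linearization

Within the distance $\delta/2$ of $\gamma$, we have $q\le1-c$. This follows from Eq. (A7) for large $|z|$ and from $q\to Q$ otherwise. We also have $\|G\|\le2/\delta$ there, so that $q_J\equiv\sum_{j\in J}q_j\le C\theta$. Writing $n_S=|S\cap J|$, we obtain

$$\begin{aligned}\sum_Sn_S\,|S|!\prod_{j\in S}q_j&\le\sum_kk\,q_Jq^{k-1}\le C\theta,\\\sum_Sn_S(n_S-1)\,|S|!\prod_{j\in S}q_j&\le\sum_kk(k-1)\,q_J^2q^{k-2}\le C\theta^2.\end{aligned}\tag{C1}$$

The first line and Eq. (A5) imply $\mathbb E|\hat F-F|^2\le C\theta$. By the mean-value inequality, $\max_\gamma|\hat F-F|\le\sqrt\theta\,\ln N$ w.h.p.

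Let $W$ have the columns $Y'_j$ for $j\in J$ and zero columns otherwise. With $\mathcal G=(z-M|_H)^{-1}\Pi$, define

$$\dot F\equiv\frac d{du}\det[1-G(Y+uW)]\Big|_{u=0}=-F\,\mathrm{Tr}(\mathcal GW).\tag{C2}$$

This is the sum, over all $S$ and all $j\in S\cap J$, of the terms $F_S$ with the single column $Y_j$ replaced by $Y'_j$. These terms are mutually orthogonal and obey Eq. (A5). Those with $n_S=1$ coincide with the corresponding terms of $\hat F$. If $F_0$ denotes the sum of the $F_S$ with $n_S=0$, the second line of Eq. (C1) thus yields

$$\mathbb E|\hat F-F_0-\dot F|^2\le C\theta^2.\tag{C3}$$

W.h.p., all $z_n$ and $\hat z_n$ lie inside $\gamma$, and $|F|\ge1/\ln N$ on $\gamma$. The principal logarithm of $\hat F/F$ is then defined on $\gamma$ and equals $\hat F/F-1+O(\theta\ln^4N)$. Integrating by parts and using Eqs. (C2) and (C3), we find that w.h.p.

$$\begin{aligned}\sum_nf(\hat z_n)&=\sum_nf(z_n)-\frac1{2\pi i}\oint_\gamma dz\,f'\ln\frac{\hat F}F\\&=Z_0+\sum_{j\in J}Z_j+O(\theta N^{2\eta}).\end{aligned}\tag{C4}$$

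Here, $Z_0$ does not depend on $Y'$, and

$$Z_j=\sum_iV_{ji}Y'_{ij},\qquad V\equiv\frac1{2\pi i}\oint_\gamma dz\,f'\mathcal G=f'(M|_H)\,\Pi.$$

The matrix $V$ is real.

### 2. Rows of $V$

We next show that many rows of $V$ are not too small. Applying Eq. (C2) with $W=Y'$ gives

$$\mathbb E|F\,\mathrm{Tr}(\mathcal GY')|^2\le\sum_kkq^k\le C.$$

Averaging over $Y'$ by means of Eq. (A2), we get $\mathbb E\|F\mathcal G\|_2^2\le CN$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Together with Eqs. (13) and (B1), this shows that $\|V\|_2\le N^{1/2+2\eta}$ w.h.p.

The point $iv$ belongs to the support of the limiting law of Ref. [3]. Hence there is an integer $n_0\ge cN$ such that, w.h.p., at least $2n_0$ of the $z_n$ satisfy $|z_n-iv|<\delta$. The corresponding eigenvalues $f'(z_n)$ of $V$ have modulus at least $N^{-\eta}$.

Let $\nu_1\ge\nu_2\ge\dots$ be the singular values of $V$. Weyl's inequality [13] bounds the modulus of the product of any $2n_0$ eigenvalues by $\nu_1\cdots\nu_{2n_0}$. Thus

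$$N^{-2n_0\eta}\le\big(\|V\|_2/\sqrt{n_0}\big)^{n_0}\,\nu_{n_0}^{n_0},\qquad\text{so that}\qquad\nu_{n_0}\ge cN^{-4\eta}.$$

It follows that at least $n_0/2$ rows of $V$ have norm at least $N^{-5\eta}$. Otherwise, deleting all such rows would leave a matrix with squared Hilbert–Schmidt norm at most $N^{1-10\eta}$. By interlacing, that matrix would still have at least $n_0/2$ singular values no smaller than $cN^{-4\eta}$, which is a contradiction. Since $J$ is independent of $V$, it contains the indices of at least $c\theta N$ of these rows w.h.p.

### 3. Anticoncentration

We now condition on $R$ and $J$. The $Z_j$, $j\in J$, are then independent and centered, with variances $s_j^2N^{-1}\sum_iV_{ji}^2$.

Reveal the entries of $Y'_j$ in the order of decreasing $|V_{ji}|$. The martingale increments of $Z_j$ are bounded by $4|V_{ji}|\max_l|Y_{lj}|$. By Azuma's inequality and (a), the fourth moment of $Z_j$ is at most $N^{o(1)}$ times its squared variance.

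For the rows found above, we apply the Paley–Zygmund inequality to $(Z_j-w)^2$ with arbitrary real $w$. It shows that $Z_j$ falls into any given interval of length $\ell=N^{-1/2-5\eta}/2$ with probability at most $1-N^{-o(1)}$.

The Kolmogorov–Rogozin inequality [14] states the following. If each of $n$ independent variables gives probability at most $1-\alpha$ to every interval of length $\ell$, then their sum gives probability at most $C/\sqrt{n\alpha}$ to every such interval. Adding further independent terms preserves this bound.

If Eq. (C4) holds and $|\sum_nf(\hat z_n)|<\theta$, then $\sum_{j\in J}Z_j$ lies in an interval of length $\theta N^{3\eta}>\ell$ that is determined by $R$ and $J$. The probability for the sum to lie in this interval is at most

$$\frac{\theta N^{3\eta}}{\ell}\,\frac{N^{o(1)}}{\sqrt{\theta N}}=N^{-\epsilon/2+8\eta+o(1)}=N^{-\epsilon/10+o(1)}.$$

This tends to zero, which proves Statement 2.
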